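# A polynomial lower bound for matroid relaxations of machine selection in the restricted Santa Claus problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** One approach to the restricted Santa Claus problem groups the machines into clusters, selects one machine from each cluster to receive small jobs, and gives big jobs to the others. Anil Kumar and Narayanaswamy proposed a 12-approximation algorithm that makes this selection without alternating trees, using a convex relaxation that is rounded with no loss of value.

We study relaxations that are built from the machines and the small jobs alone, and to which the constraints of an arbitrary clustering are then added. If the resulting polytope is always integral, the relaxation is a matroid. We construct instances with $m$ machines and polynomially many unit jobs on which every such relaxation admits a selection that misses the target by a factor $\Omega(m^{1/19})$. In terms of the number $n$ of jobs, the worst-case loss is $\Theta(\sqrt n)$. For convex programs with additive cluster constraints in which feasibility always implies integer feasibility, the loss is still $\Omega((\log m)^{1/43})$. These bounds are unconditional and hold for programs of any size. They do not apply to algorithms that give up value while rounding.

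**Keywords.** Santa Claus problem, Matroid, Integral polytope, Lower bound

## 1 Introduction

In the restricted Santa Claus problem, each job $j$ has a size $p_j$ and a set of eligible machines. We must allocate the jobs so that the least total size on a machine is as large as possible. Bansal and Sviridenko [4] solve the Configuration LP for a target $T$ and then form clusters of machines. The big jobs of a cluster can serve all of its machines but one, and that one can be chosen freely. What remains is the problem in Figure 1.

> *Input:* Machines $\mathcal M$, small jobs $\mathcal J$, a target $T$, and disjoint clusters of machines.
>
> *Output:* One machine from each cluster, and an allocation of $\mathcal J$ that gives each selected machine a large fraction of $T$.

*Figure 1: The machine selection problem*

Feige [12] showed that a constant fraction is attainable, using the Local Lemma. Asadpour, Feige and Saberi [3] used alternating trees to bound the integrality gap of the Configuration LP by 4. Boehmer and Huang [7] recently lowered this bound to 3.4 by topological methods. In polynomial time, Davies, Rothvoss and Zhang [9] and Cheng and Mao [8] obtain the ratio $4+\varepsilon$, again with alternating trees. Bezáková and Dani [6] showed that a ratio below 2 is NP-hard.

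Anil Kumar and Narayanaswamy [2] proposed a simpler route. They write the selection problem as an *Extended Assignment Program* with the reduced target $T/6$, describe its polytope as integral, and solve it through a semidefinite program. The selection variables are rounded without loss, and the small jobs are then rounded as in [6], for a claimed ratio of 12. Their semidefinite step has a gap, which we explain in Section 2.3. The idea behind it is nevertheless natural. One would pay a constant factor once, in writing down the relaxation, and the selection would then be an exact computation. Hardness of approximation cannot rule this out, since constant ratios are achievable by other means. We ask how small the factor can be.

The closest work we know of concerns approximation by matroid-like objects. Dobzinski, Feige, Feldman and Paes Leme [10] showed that approximating a coverage function on $m$ elements by a gross substitutes function can cost a factor $\Omega(\log m/\log\log m)$. Their approximation must be accurate on every set, whereas our relaxations need only accept the sets of machines that can be served in full. Reductions of matroids to partition matroids are studied in [1, 5]. We know of no earlier lower bound that applies to all integral formulations of machine selection.

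### 1.1 Our Results

Call a set of machines *satisfiable* if its members can be given disjoint bundles of size at least $T$. A *selection polytope* is a down-closed polytope in $[0,1]^{\mathcal M}$ that contains the indicator vector of every satisfiable set. It may depend on the machines, the jobs and $T$, but not on the clusters. It is *integral* if, for every clustering, its vertices are integral after we add the constraints that each cluster has weight at most one. Its *loss* is the largest factor by which one of its integer points falls short of $T$, even when jobs may be split.

**Theorem 1.** *For infinitely many $m$ there is an instance with $m$ machines and $O(m^{1.27})$ unit jobs on which every integral selection polytope has loss $\Omega(m^{1/19})$.*

The next theorem settles the dependence on the number of jobs. Let $K(n,k)$ be the instance with $n$ unit jobs, one machine for each $k$-subset of the jobs, and $T=k$. Let $x$ give every machine the weight $1/\binom{n-1}{k-1}$, so that each job is used exactly once.

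**Theorem 2.** *Every instance with $m$ machines and $n$ jobs has an integral selection polytope of loss at most $2\min\{\sqrt m,\sqrt n\}$. Conversely, for every $\varepsilon>0$ there is a constant $C$ such that the following hold for all $k\ge2$.*

*(a) If $n\ge Ck^2$, every integral selection polytope for $K(n,k)$ contains a selection whose machines cannot all receive $1+\varepsilon$ jobs, even fractionally. Thus the worst-case loss is $\Theta(\sqrt n)$.*

*(b) If $0<\beta\le1$ and $n\ge C^k/\beta$, the same holds for every down-closed polytope that is integral in the above sense and contains $\beta x$. The polytope need not contain the satisfiable sets.*

Finally, we allow an arbitrary convex body, independent of the clusters, together with one constraint per cluster on the sum of that cluster's variables. We call such a program *lossless* if, for every clustering, feasibility implies integer feasibility. Section 2.3 gives the precise definition.

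**Theorem 3.** *For infinitely many $m$ there is an instance with $m$ machines and unit jobs on which every lossless convex selection program has loss $\Omega((\log m)^{1/43})$. Moreover, for every $k\ge2$ and $\varepsilon>0$ there is an instance with unit jobs and $T=k$ on which every such program has loss greater than $k/(1+\varepsilon)$.*

The proofs rest on three ideas.

1. We take the faces of a hypercube as machines. Repeated use of the matroid exchange axiom forces exponentially many faces through one vertex into a single selection. Such faces share most of their jobs.
2. For Theorem 2 we show that a random job, added to a random set of jobs, almost always raises the rank of the machines inside that set. This step was suggested by the fact that the rank of a symmetric matroid eventually grows with integer slope (see Kalai [13]). Our argument assumes no symmetry.
3. We simulate the exchange axiom inside any lossless convex program by pairing machines across many copies of one instance.

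The consequences and the scope of these results are as follows.

1. The lossless selection step of [2] cannot be repaired by replacing $T/6$ with a smaller constant fraction of $T$, or by using a larger program of the same kind.
2. Part (b) of Theorem 2 covers matroids that are designed after seeing a fractional solution, in the manner of the slots of Shmoys and Tardos [14].
3. The results do not concern lossy rounding, as in [9]. Nor do they concern programs that use the clusters in other ways, such as lift-and-project hierarchies applied to the cluster constraints.

### 1.2 Organisation of the paper

Section 2 defines the two kinds of relaxation. Section 3.1 outlines the argument, and Sections 3.2 to 3.4 prove Theorem 1. Sections 3.5 and 3.6 prove Theorem 2, and Section 3.7 proves Theorem 3. Section 4 lists open questions.

## 2 Preliminaries

### 2.1 Instances and the Assignment LP

An *instance* consists of the machines $\mathcal M$, the jobs $\mathcal J$ with their sizes and eligible machines, and the target $T$. A *clustering* is a possibly empty collection of disjoint nonempty sets of machines. We write $S+a$ for $S\cup\{a\}$ and $s(D)$ for $\sum_{i\in D}s_i$.

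For $S\subseteq\mathcal M$, let $N(S)$ be the set of jobs eligible for some machine of $S$. For nonempty $S$, let $\operatorname{val}(S)$ be the optimum of the Assignment LP on $S$, that is, the largest size that all machines of $S$ can receive when jobs may be split. The max-flow min-cut theorem gives

$$\operatorname{val}(S)=\min_{\emptyset\ne X\subseteq S}\frac{p(N(X))}{|X|}.\tag{1}$$

A relaxation *accepts* certain sets of machines. Its *loss* is the maximum of $T/\operatorname{val}(S)$ over the nonempty accepted sets $S$.

### 2.2 Integral polytopes and matroids

A polytope $P\subseteq[0,1]^{\mathcal M}$ accepts $S$ if $\mathbf 1_S\in P$. We call $P$ *integral* if

$$\{s\in P:\ s(D)\le 1\text{ for all }D\in\mathcal D\}$$

has integral vertices for every clustering $\mathcal D$. The selections with $s(D)=1$ for all $D\in\mathcal D$ form a face of this polytope. By Edmonds' matroid intersection theorem [11], the convex hull of the independent sets of any matroid is integral in this sense. The converse is folklore.

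**Lemma 2.1.** *The sets accepted by a nonempty down-closed integral polytope $P$ are the independent sets of a matroid.*

*Proof.* Subsets of accepted sets are accepted. Let $S$ and $A$ be accepted, with $|S|<|A|$. Put $D=A\setminus S$, $\lambda=1/|D|$ and $s=(1-\lambda)\mathbf 1_S+\lambda\mathbf 1_A$. Then $s(D)=1$ and $s(\mathcal M)>|S|$.

By integrality, $s$ is a convex combination of accepted subsets of $S\cup A$, each with at most one machine in $D$. One of these sets has more than $|S|$ machines, so it equals $S+a$ for some $a\in D$. ∎

### 2.3 Convex selection programs

**Definition 2.1.** A *convex selection program* consists of a convex set $Q$ of tuples $w=(w_i)_{i\in\mathcal M}$ with $w_i\in\mathbb R^\ell$, and a convex set $\Gamma\subseteq\mathbb R^\ell$. The set $Q$ must be closed under replacing any $w_i$ by zero. The program is *feasible* for a clustering $\mathcal D$ if some $w\in Q$ satisfies

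$$\sum_{i\in D}w_i\in\Gamma\qquad\text{for all }D\in\mathcal D .$$

It *accepts* $S$ if it is feasible for the clustering of $S$ into singletons, and it is required to accept every satisfiable set. It is *lossless* if, whenever it is feasible for $\mathcal D$, it accepts some set formed by taking one machine from each cluster of $\mathcal D$.

The vector program of [2], read as a semidefinite program, has this form. In their notation, take

$$w_i=\Big(p\cdot a_i,\ \sum_j(a_i\cdot b_{ij})\,\mathcal P[i,j]\Big),\qquad \Gamma=\{1\}\times[T/6,\infty).$$

The arguments given for Lemmas 3.5 and 3.6 of [2] would make it lossless with loss at most 6. They rely on the vectors having dimension exactly $n$, which a semidefinite program cannot enforce. Indeed, we may add to $a_i$ and $b_{ij}$ a long common vector orthogonal to their reference vectors $p,q_1,\dots,q_n$. This makes $a_i\cdot b_{ij}$ arbitrarily large and affects none of the other constraints.

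We use losslessness only through the following lemma.

**Lemma 2.2.** *Suppose a lossless program accepts $S$ and $A$, and the symmetric difference $S\triangle A$ is partitioned into pairs. Then the program accepts a set consisting of $S\cap A$ and one machine from each pair.*

*Proof.* Take witnesses $w^S$ and $w^A$ that vanish outside $S$ and $A$ respectively, and let $w$ be their midpoint. Use the pairs and the singletons of $S\cap A$ as clusters. The sum of $w$ over each cluster is the midpoint of two points of $\Gamma$. So the program is feasible for this clustering, and losslessness gives the required set. ∎

## 3 Lossless selection is expensive

### 3.1 Proof Outline

Consider the following *augmentation game* on an instance. Initially we hold every satisfiable set, and every subset of a held set is also held. In one *augmentation* we name two held sets $S,A$ with $|S|<|A|$. An adversary picks $a\in A\setminus S$, and $S+a$ becomes held.

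The lower bounds in Theorems 1 and 3 are obtained in three steps.

1. We build an instance in which certain sets of machines have very small value.
2. We show that polynomially many augmentations suffice to hold one of these sets.
3. We play the game inside the relaxation. In a matroid, augmentations are free. In a lossless convex program, each one uses up some copies of the instance.

### 3.2 Forming the hypercube instance

Fix $d\ge1$. The machines of the instance $H_d$ are the words $v\in\{0,1,*\}^d$. Such a word describes the face of the cube $\{0,1\}^d$ whose vertices agree with $v$ outside the starred positions. The *dimension* of $v$ is its number of stars.

For each $e\in\{0,\dots,d\}$ and each vertex $y$, there are $2^{d-e}$ unit jobs with label $(e,y)$. They are eligible for the machines of dimension $e$ whose face contains $y$. Every machine therefore has exactly $2^d$ eligible jobs, and we put $T=2^d$. The instance has $3^d$ machines and fewer than $2\cdot4^d$ jobs. For $d\ge4$ all jobs are smaller than $T/12$, as in [2].

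For $I\subseteq[d]$, let $A_I$ be the set of words whose unstarred positions are exactly $I$. The faces in $A_I$ are pairwise disjoint, so $A_I$ is satisfiable. These $2^d$ sets partition the machines.

**Lemma 3.1.** *Let $S$ be a nonempty set of machines of the same dimension whose faces have a common vertex. Then*

$$\operatorname{val}(S)\le T\sqrt{(4/3)^d/|S|}.$$

*Proof.* Let the dimension be $e$. By symmetry, assume that the common vertex is the origin. Each face then has $\binom eh$ vertices of Hamming weight $h$. The number of vertices of weight $h$ in the union of the faces is at most

$$\min\Big\{\tbinom dh,\ |S|\tbinom eh\Big\}\le\sqrt{|S|\tbinom dh\tbinom eh}.$$

Summing over $h$ and applying the Cauchy–Schwarz inequality, the union has at most

$$\sqrt{|S|}\,\Big(\sum_h\tbinom dh3^{-h}\Big)^{1/2}\Big(\sum_h\tbinom eh3^{h}\Big)^{1/2}=\sqrt{|S|}\,(4/3)^{d/2}\,2^e$$

vertices. Each of them contributes $2^{d-e}$ jobs to $N(S)$. Thus $|N(S)|\le T\sqrt{|S|(4/3)^d}$, and (1) gives the bound. ∎

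### 3.3 Forcing many faces through one vertex

In the case $d=1$ we hold $\{*\}$ and $\{0,1\}$. One augmentation gives $\{*,0\}$ or $\{*,1\}$. Averaged over the two vertices, we then hold $3/2$ faces through a vertex. We now obtain this factor in every coordinate. Put

$$c_d=\sqrt{\frac{(9/8)^d}{d+1}}.$$

**Lemma 3.2.** *On $H_d$, at most $d\,3^d$ augmentations, applied to sets of at most $2^d$ machines, suffice to hold a set $S$ with $\operatorname{val}(S)\le T/c_d$.*

*Proof.* We proceed in stages $t=0,\dots,d$. After stage $t$ we hold a set $S(y,I)$ for every $y\in\{0,1\}^t$ and every $I\subseteq\{t+1,\dots,d\}$. These $2^d$ sets have the following properties.

1. Every $v\in S(y,I)$ has $v_i\in\{y_i,*\}$ for $i\le t$. For $i>t$, it has $v_i\ne *$ exactly when $i\in I$.
2. Each set has at most $2^d$ machines, and the sizes of the sets add up to $3^d$.

At stage 0 we take the sets $A_I$.

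Suppose stage $t<d$ is complete. For each $y\in\{0,1\}^t$ and $I\subseteq\{t+2,\dots,d\}$, put

$$B=S(y,I),\qquad A=S(y,I\cup\{t+1\}).$$

In position $t+1$, the words of $B$ have a star and the words of $A$ do not. Augment $B$ repeatedly from $A$ until it has $\max\{|A|,|B|\}$ machines. This gives a held set $B\cup A'$ with $A'\subseteq A$. For $b\in\{0,1\}$ define

$$S(yb,I)=B\cup\{v\in A':v_{t+1}=b\}.$$

Both sets are held, satisfy property 1, and have at most $2^d$ machines. Since $B$ lies in both of them,

$$|S(y0,I)|+|S(y1,I)|=|B|+|B\cup A'|\ge|B|+|A|.$$

Every set of stage $t$ occurs exactly once as $A$ or $B$, so the total size does not decrease. If it exceeds $3^d$, we discard machines to restore property 2. The stage uses at most $3^d$ augmentations, since each pair $(A,B)$ needs at most $|A|$.

After stage $d$, some vertex $y$ has $|S(y,\emptyset)|\ge(3/2)^d$, and all faces in this set contain $y$. At least $(3/2)^d/(d+1)$ of them have the same dimension. Let $S$ consist of these machines. Lemma 3.1 gives

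$$\operatorname{val}(S)\le T\sqrt{(d+1)(8/9)^d}=T/c_d .\qquad∎$$

### 3.4 Proving Theorem 1

*Proof of Theorem 1.* Take $H_d$, which has $m=3^d$ machines and $O(m^{\log_34})=O(m^{1.27})$ jobs. By Lemma 2.1, the sets accepted by an integral selection polytope form a matroid that contains the satisfiable sets. We play the game of Lemma 3.2, answering each augmentation by the exchange axiom. Every held set is then accepted, so the loss is at least $c_d$. Finally,

$$\frac{\ln(9/8)}{2\ln3}>0.0536>\frac1{19},$$

so $c_d=\Omega(m^{1/19})$. ∎

This loss appears as an approximation ratio on an actual Santa Claus instance. Call a machine *spare* if it has $T$ unit jobs that are eligible for no other machine. Add $2^d$ spare machines to $H_d$, and let $S$ be the accepted set found above. Cluster each machine of $S$ with its own spare machine. Give each cluster, and each unclustered machine, a private big job of size $T$. The optimum is at least $T$, but an algorithm that takes an arbitrary integer selection from the polytope may return $S$.

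Spare machines also handle the formulation in which every cluster has weight exactly one and no other machine may be selected.

**Lemma 3.3.** *For infinitely many $m$ there is an instance with $m$ machines and polynomially many unit jobs with the following property. Let $P$ be a selection polytope such that*

$$P(\mathcal D)=\Big\{s\in P:\ s(D)=1\text{ for all }D\in\mathcal D,\ \ s_i=0\text{ for all }i\notin\bigcup\mathcal D\Big\}$$

*has integral vertices for every clustering $\mathcal D$. Then $P$ has loss $\Omega(m^{1/31})$.*

*Proof.* Add $d\,6^d$ spare machines to $H_d$. We maintain a set $W$ of spare machines such that $S\cup W$ is accepted for every held set $S$. Initially $W$ contains all of them.

To augment $S$ from $A$, choose a distinct $b'\in W$ for each $b\in S\setminus A$, and let $W'$ be the rest of $W$. Let $\mathcal D$ consist of $A\setminus S$, the pairs $\{b,b'\}$, and the singletons of $(S\cap A)\cup W'$. With $\lambda=1/|A\setminus S|$, we have

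$$(1-\lambda)\mathbf 1_{S\cup W'}+\lambda\mathbf 1_{A\cup W}\in P(\mathcal D).$$

This point puts total weight $\lambda|S\setminus A|<1$ on the machines $b'$. Some vertex of $P(\mathcal D)$ therefore uses none of them, and it is the indicator of $(S+a)\cup W'$ for some $a\in A\setminus S$. We replace $W$ by $W'$.

Each augmentation uses at most $2^d$ spare machines, so there are enough for Lemma 3.2. The loss is at least $c_d$. Since $m=3^d+d\,6^d$ and $\ln(9/8)/(2\ln6)>1/31$, the bound follows. ∎

### 3.5 Dealing with instances having all $k$-subsets

We identify each machine of $K(n,k)$ with its set of jobs. Call a family of machines *$q$-wide* if distinct jobs $j_1,\dots,j_k$ can be chosen one after another, with more than $q$ choices at every step, so that the result is always a member of the family. The available choices may depend on the earlier ones.

A $q$-wide family has two properties.

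- It has a member disjoint from any given set of at most $q$ jobs.
- It has at least $q^k/k!$ members.

**Lemma 3.4.** *Let $q>0$, and let $U$ be an integer with $k<U\le n/2$. Suppose a matroid on the machines of $K(n,k)$ has no $q$-wide flat of rank less than $U$. Then it has an independent set $S$ with $|N(S)|\le U$ and*

$$|S|\ge U-k-k\ln(U/k)-2qU/n .$$

*Proof.* For a set $Y$ of jobs, let $F(Y)$ be the span of the machines contained in $Y$, and let $r(Y)$ be its rank. If $r(Y)\ge U$ for some $Y$ with $|Y|\le U$, we take a basis of the machines in $Y$. So assume that all these ranks are less than $U$.

Fix $u$ with $k\le u<U$, and consider the pairs $Y\subset Z$ with $|Y|=u$ and $|Z|=u+1$. Call a pair *level* if $r(Y)=r(Z)$. In that case $F(Y)=F(Z)$. We claim that the fraction of level pairs is at most

$$\frac{k}{u+1}+\frac{q}{n-u}.\tag{2}$$

Suppose not, and form the bipartite graph of level pairs. It has more than $k\binom n{u+1}+q\binom nu$ edges. Repeatedly delete any $Z$ of degree at most $k$ and any $Y$ of degree at most $q$. This removes at most $k\binom n{u+1}+q\binom nu$ edges, so a nonempty graph remains. All sets in one of its components have the same flat $F$, whose rank is less than $U$.

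Start at a $u$-set $Y_0$ of this component. For $t=1,\dots,k$, do the following.

1. Choose $j_t\notin Y_{t-1}$ such that $Z=Y_{t-1}+j_t$ is a neighbour of $Y_{t-1}$. There are more than $q$ choices.
2. Since $Z$ has more than $k$ neighbours, one of them is obtained by removing a job other than $j_1,\dots,j_t$. Let $Y_t$ be the first such neighbour in a fixed order.

Then $\{j_1,\dots,j_k\}$ is a machine contained in $Y_k$, so it belongs to $F$. Thus $F$ is $q$-wide, which is a contradiction. This proves (2).

Let $R_u$ be the mean of $r(Y)$ over all $u$-sets. A pair that is not level raises the rank by at least one, so

$$R_{u+1}-R_u\ge1-\frac{k}{u+1}-\frac{2q}{n}.$$

Summing from $u=k$ to $U-1$ gives $R_U\ge U-k-k\ln(U/k)-2qU/n$. Take a $U$-set $Y$ with $r(Y)\ge R_U$, and let $S$ be a basis of the machines in $Y$. ∎

### 3.6 Proving Theorem 2

*Proof of Theorem 2.* We begin with the lower bounds. By Lemma 2.1, the accepted sets form a matroid. Choose an integer $\lambda\ge2$ and a real $\theta\in(0,1)$ with

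$$\frac{1+\ln\lambda}{\lambda}+\theta<\frac{\varepsilon}{1+\varepsilon}.$$

Put $U=\lambda k$ and $q=\theta n/2$. If $n\ge2U$ and every $q$-wide flat has rank at least $U$, then Lemma 3.4 gives an accepted set $S$ with $|N(S)|\le U$ and $|S|>U/(1+\varepsilon)$. By (1), $\operatorname{val}(S)<1+\varepsilon$. It remains to check these two conditions.

*Part (a).* Let $n\ge2\lambda k^2/\theta$. Then $n\ge2U$ and $q\ge Uk$. In a $q$-wide flat we can greedily choose $U$ pairwise disjoint machines. They form a satisfiable set, so the flat has rank at least $U$. The loss therefore exceeds $k/(1+\varepsilon)$, and taking $k=\lfloor\sqrt{n/C}\rfloor$ gives $\Omega(\sqrt n)$.

*Part (b).* The polytope is the convex hull of the independent sets, so every flat $F$ has rank at least $\beta x(F)$. The vector $x$ is uniform with total weight $n/k$. A $q$-wide flat therefore has rank at least

$$\beta\cdot\frac nk\cdot\frac{q^k/k!}{\binom nk}\ \ge\ \beta\,\frac nk\Big(\frac\theta2\Big)^k .$$

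This is at least $U$ when $n\ge\lambda k^2(2/\theta)^k/\beta$, which also gives $n\ge2U$. For a suitable $C$, this condition follows from $n\ge C^k/\beta$.

*Upper bounds.* By [11], it suffices to construct matroids. Discard every machine whose eligible jobs have total size less than $T$, since it lies in no satisfiable set. We use one observation twice. Suppose a set of machines consists of a part with value at least $T/c$ and at most $c$ further machines. Then its value is at least $T/(2c)$. To see this, halve the assignment for the first part, and give each further machine a $1/(2c)$ share of each of its eligible jobs.

For the bound $2\sqrt n$, call a job *heavy* if its size is at least $T/\sqrt n$. Accept a set if all but at most $\sqrt n$ of its machines can be matched to distinct eligible heavy jobs. This is the union of a transversal matroid and a uniform matroid. The jobs that are not heavy have total size at most $T\sqrt n$, so every satisfiable set is accepted. The observation applies with $c=\sqrt n$.

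For the bound $2\sqrt m$, repeatedly remove a nonempty set $X$ of machines with $p(N(X))<T|X|/\sqrt m$, as long as one exists. Let $X^*$ be the union of the removed sets. Then $p(N(X^*))\le T\sqrt m$, so a satisfiable set has at most $\sqrt m$ machines in $X^*$. Accept exactly the sets with this last property. They form a matroid. By (1), every nonempty set of unremoved machines has value at least $T/\sqrt m$, and the observation applies with $c=\sqrt m$. ∎

### 3.7 Proving Theorem 3

Take $L$ disjoint copies of a base instance, and a lossless convex selection program for their union. For a set $S$ of base machines and a set $R$ of copies, say that $S$ is *held on $R$* if the program accepts $S\times R$. Every satisfiable set is held on all copies. If $S$ is held on $R$, then every subset of $S$ is held on every subset of $R$.

**Lemma 3.5.** *Let $S$ and $A$ be held on $R$, with $|S|<|A|$. Put $g=2^{|S|(|S|+1)}$, and suppose that $|R|$ is a power of two with $|R|\ge g$. Then for some $a\in A\setminus S$, the set $S+a$ is held on a subset of $R$ of size $|R|/g$.*

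*Proof.* Passing to a subset of $A$, assume $|A|=|S|+1$. Let $s=|S\setminus A|$. If $s=0$, then $A$ already has the form $S+a$. Otherwise write

$$S\setminus A=\{b_1,\dots,b_s\},\qquad A\setminus S=\{a_0,a_1,\dots,a_s\}.$$

Split $R$ into couples of copies. We partition $(S\times R)\triangle(A\times R)$ into pairs as follows.

- Within each copy, pair $a_0$ with $a_s$, and pair $a_i$ with $b_i$ for $1\le i<s$.
- Within each couple, pair the two copies of $b_s$.

Apply Lemma 2.2. In one copy of each couple, the resulting accepted set consists of $S\cap A$, the machine $b_s$, and one machine from each of the $s$ pairs within that copy. This is a set $A'\subseteq S\cup A$ with

$$|A'|=|S|+1\qquad\text{and}\qquad|S\setminus A'|<s.$$

There are $2^s$ possibilities for $A'$, so one of them is held on $|R|/2^{s+1}$ copies. The set $S$ is still held on these copies. We replace $A$ by $A'$ and repeat.

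After at most $|S|$ rounds we reach a set $S+a$, where $a$ belongs to the original $A\setminus S$. Each round divides the number of copies by at most $2^{|S|+1}$. Discarding surplus copies gives the stated size. ∎

*Proof of Theorem 3.* Take $L=2^{d\,12^d}$ copies of $H_d$. We play the game of Lemma 3.2, answering each augmentation by Lemma 3.5 and keeping only the copies it returns. All earlier sets remain held.

There are at most $d\,3^d$ augmentations. Each has $|S|<2^d$, so it divides the number of copies by at most $2^{4^d}$. At least one copy therefore survives, and the loss is at least $c_d$. Here $m=3^dL$, so $\log m=O(d\,12^d)$. Since

$$\frac{\ln(9/8)}{2\ln12}>0.0236>\frac1{43},$$

we have $c_d=\Omega((\log m)^{1/43})$.

For the second statement, let the base instance be $K(n,k)$ with $n\ge Ck^2$, and let $\mu$ be its number of machines. Take $L=2^{\mu(\mu+1)2^\mu}$ copies. As long as the sets held on the current copies violate the exchange axiom, apply Lemma 3.5 to a violating pair. Each application adds a new held set and loses none, so there are at most $2^\mu$ applications, and at least one copy survives.

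At the end, the held sets form a matroid that contains every satisfiable set. By Theorem 2(a), one of them has value less than $1+\varepsilon$. The program accepts a copy of this set, so its loss exceeds $k/(1+\varepsilon)$. ∎

## 4 Conclusion

Machine selection cannot be solved within a constant factor by a cluster-independent integral polytope, or by a lossless convex program with additive cluster constraints. Any program of the latter kind with constant loss must fail to be lossless on some instance. The value given up during rounding in algorithms such as [9] therefore cannot be moved entirely into the relaxation.

For integral polytopes, the loss is $\Theta(\sqrt n)$ in the number of jobs. In the number of machines it lies between $m^{1/19}$ and $m^{1/2}$, up to constant factors, and we do not know the right exponent. We also do not know whether the loss is polynomial for lossless convex programs, or for matroids chosen after seeing a fractional solution.
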